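# GLOBALLY CONVERGENT ITERATIVE METHODS FOR ROBUST ESTIMATION UNDER I.I.D. CHI-SQUARE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the worst-case expectation of a cost bounded by 1 in absolute value, whose $T$ i.i.d. inputs have a common distribution within $\chi^2$-distance $\eta$ of a benchmark. For $T=2$, Lam and Ghosh gave a feasible and ascending iteration for this non-convex program. We give a feasible scheme, ascending along its accepted iterates, that ends within any prescribed $\varepsilon$ of the global optimum. With exact integration it applies to every benchmark, $T\ge2$ and $\eta>0$. When $T\eta\le1$, it takes $\mathrm{poly}(1/\varepsilon)\exp(O((T\eta)^3/\varepsilon^2))$ iterations, and for finitely supported benchmarks it can be run by simulation with polynomial overhead. We also prove lower bounds when $T\eta$ is below an absolute constant. For fixed $T$ and finite support, error $\eta^{3/2}$ is attainable with a number of arithmetic operations polynomial in the support size and $1/\eta$, whereas error $\eta^{3/2+a}$ is NP-hard for every $a>0$. Under the Satisfiability Hypothesis, the exponent $(T\eta)^3/\varepsilon^2$ cannot be replaced by any smaller power of itself.

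## 1 INTRODUCTION

The output of a stochastic model depends on an input distribution that is seldom known exactly. One way to account for this is to report the extreme values of the performance measure over a statistical neighborhood of a benchmark distribution (Glasserman and Xu 2014; Lam 2016). When the unknown distribution generates a single input, this leads to a convex program. When it generates several i.i.d. inputs, such as demands in successive periods, convexity is lost. A local maximum can then understate the worst case that the calculation was meant to bound.

We consider the program

$$
\begin{array}{rl}
V^*=\ \sup & E_P[h(X_1,\dots,X_T)]\\
\text{subject to} & X_1,\dots,X_T\sim P,\ \text{i.i.d.}\\
& P\ll P_0,\quad \chi^2(P,P_0):=E_0(dP/dP_0-1)^2\le\eta .
\end{array}\tag{1}
$$

Here $T\ge2$, $\eta>0$, and $E_0$ denotes expectation under the benchmark $P_0$. Throughout, $h$ is measurable and $|h|\le1$. Other bounded costs are covered by scaling, and minimization by a change of sign. We write $\rho=T\eta$.

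Lam and Ghosh (2013) studied (1) for $T=2$. Their main theorem states that a certain first-order iteration is feasible and strictly ascending until it reaches the boundary of the $\chi^2$-ball or a stationary point. It gives no bound on the distance from $V^*$.

**Example 1** Let $P_0$ be uniform on $\{-1,1\}$, $h(x,y)=xy$ and $\eta\le1$. The objective is $(E_PX)^2$, so $V^*=\eta$. The gradient vanishes at $P_0$, and the first-order iteration stops there with value $0$.

Later methods allow general $T$ and simulated gradients, using mirror descent (Ghosh and Lam 2015) or Frank–Wolfe steps (Ghosh and Lam 2019). Their guarantees are local unless further assumptions exclude non-optimal stationary points. For Kullback–Leibler balls, Lam (2016) derives a fixed-point characterization and an expansion of the optimal value as the radius shrinks, for a fixed cost with non-degenerate gradient. For Wasserstein balls, Kharitenko et al. (2025) construct convex relaxations that converge to the i.i.d. optimum when the cost is concave.

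Global guarantees for general costs can be sought through low-rank enumeration (Vavasis 1992; Frieze and Kannan 1999; Barak, Kelner, and Steurer 2014). This approach searches over the directions in which the curvature exceeds $\varepsilon$. Already for $T=2$, program (1) can have of order $\rho^2/\varepsilon^2$ such directions, and the search is exponential in that number.

Our results are as follows.

1. For every $P_0$, $T$, $\eta$ and $\varepsilon$, we give a feasible scheme, based on exact integration, whose accepted iterates ascend to within $\varepsilon$ of $V^*$. For $\rho\le1$ it takes $\mathrm{poly}(1/\varepsilon)\exp(O(\rho^3/\varepsilon^2))$ iterations, whatever the support of $P_0$ (Theorem 1).
2. For $\rho$ below an absolute constant, the powers of $T$, $\eta$ and $\varepsilon$ in this exponent cannot be improved, under the complexity assumptions stated in Corollary 1 (Theorem 2).
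3. For $\rho\le1$ and a benchmark on $n$ points, a simulation version needs only evaluations of $h$. Its overhead is polynomial in $n$, $T$ and $1/\varepsilon$ (Theorem 3).

The additional factor of $\rho$ in the exponent matters for small radii. At accuracy $\varepsilon=\rho^{3/2}$, direct enumeration is exponential in $1/\rho$, while our iteration count is polynomial in $1/\rho$.

The starting point is the hidden convexity of the trust-region problem. There, one subtracts a multiple of the ball constraint to make the objective concave, and then returns to the sphere along an extreme eigenvector (Flippo and Jansen 1996). Extensions to side constraints by Jeyakumar and Li (2014) and Ho-Nguyen and Kılınç-Karzan (2017) rely on an eigenvector that is compatible with those constraints. Non-negativity of the density at every point rules out this direct argument.

Our observation is that the density can be close to zero only on a set of benchmark probability $O(\eta)$. Because $h$ is bounded, deleting such a set changes the curvature by only $O(\rho^{3/2})$ in Hilbert–Schmidt norm. When $\rho\le1$, the terms of degree three and higher contribute the same order. Most of the curvature can therefore still be removed exactly, and only a small remainder has to be enumerated.

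The walk that returns to the sphere borrows the freezing of nearly tight constraints from Lovett and Meka (2015), and the orthogonal Hessian steps from Subag (2021). Obtaining a concave minorant by subtracting a quadratic is a standard device (Androulakis, Maranas, and Floudas 1995).

Section 2 states the algorithm. Section 3 proves its guarantee and the lower bounds. Section 4 treats simulation, and Section 5 records the limitations.

## 2 THE ALGORITHM

Averaging $h$ over permutations of its arguments leaves (1) unchanged, so we assume that $h$ is symmetric. Inner products and norms of functions are those of $L^2(P_0)$. Let $\mathcal H$ be the subspace of mean-zero functions, and let $\Pi$ be the orthogonal projection onto it. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $\preceq$ is the semidefinite order. We identify a kernel with its integral operator under $P_0$.

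Writing $dP/dP_0=1+\sqrt\eta\,w$ turns (1) into

$$
V^*=\sup_{w\in\mathcal U}F(w),\qquad F(w)=E_0\Big[h(X_1,\dots,X_T)\prod_{t=1}^T\big(1+\sqrt\eta\,w(X_t)\big)\Big],
$$

where $\mathcal U=\{w\in\mathcal H:\|w\|\le1,\ 1+\sqrt\eta\,w\ge0\}$. For $w\in\mathcal U$, the gradient is $\nabla F(w)=\sqrt\eta\,\Pi H_w$, where $H_w(x)=T\,E_P[h(x,X_2,\dots,X_T)]$ is the symmetrization used by Lam and Ghosh (2013).

Let $Y=(Y_2,\dots,Y_T)$ be i.i.d. under $P_0$. Obtain $Y'$ from $Y$ by resampling each coordinate independently with probability $1/2$. Define the kernels

$$
g(x,y)=E_0[h(x,y,X_3,\dots,X_T)],\qquad \tilde g(x,y)=E[h(x,Y)h(y,Y')],
$$

and put

$$
K=\tbinom T2\eta\,\Pi g\Pi,\qquad M=T\,\Pi\tilde g\Pi,\qquad W=\omega M^{1/2},
$$

$$
\omega^2=\sum_{j=3}^T j(j-1)^2\,2^{j-3}\tbinom Tj\eta^j,\qquad \Gamma=\max\{\rho^{3/2},\omega\},\qquad b=\rho+\Gamma .
$$

Since $\binom Tj\eta^j\le\rho^j/j!$ and $j(j-1)^2/j!\le2/(j-3)!$, we have $\omega^2\le2\rho^3e^{2\rho}$. Hence

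$$
\Gamma=\rho^{3/2}\ \text{ if }T=2,\qquad\qquad \Gamma\le4\rho^{3/2}\ \text{ if }\rho\le1. \tag{2}
$$

The analysis uses three properties, which are verified in Section 3.2.

- **(E1)** $K$ is a symmetric integral operator with $K1=0$, and $\int K(x,y)^2dP_0(y)\le\Gamma^2/\eta$ for every $x$.
- **(E2)** $W\succeq0$, $W1=0$, $\|W\|_{HS}\le\Gamma$, and $\|K\|+\|W\|\le b$.
- **(E3)** $K-W\preceq\frac12\nabla^2F(w)\preceq K+W$ on $\mathcal H$, for every $w\in\mathcal H$ with $\|w\|\le1$.

Fix $\varepsilon>0$ and let $d=\lceil576\,\Gamma^2/\varepsilon^2\rceil$. The algorithm is built from three quantities.

1. *The shift.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $K$, padded with zeros, and let $\phi_i$ be orthonormal eigenfunctions for the positive ones. Define
$$
\theta=\max\Big\{0,\ \max_{1\le j\le d}\big(\lambda_{j+2}-5\Gamma/\sqrt j\,\big)\Big\}.\tag{3}
$$
If $\theta>0$, let $m$ be an index that attains the inner maximum.

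2. *The surrogates.* Let $K_+=\sum_i(\lambda_i-\theta)^+\phi_i\otimes\phi_i$ and $B=K_++W$. For $z\in\mathcal H$, define
$$
G(w)=F(w)+\theta(1-\|w\|^2),\qquad G_z(w)=G(w)-\langle w-z,B(w-z)\rangle .
$$

3. *The grid.* Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $B$, padded with zeros, with orthonormal eigenfunctions $\psi_i$. For the indices $i\le2d$ with $\mu_i>0$, put $t_i=\sqrt{\varepsilon/(8d\mu_i)}$. Let $Z$ be the set of all sums $\sum_i k_it_i\psi_i$ over these indices that have integer coefficients $k_i$ and norm at most 1.

**ALGORITHM 1: RESTARTED ASCENT**

Start with the incumbent $w=0$, which represents $P_0$. For each $z\in Z$, perform the following restart.

1. *Frank–Wolfe stage.* Put $w_0=0$. For $k=0,\dots,\lceil64b/\varepsilon\rceil-1$, let $y_k$ maximize $\langle\nabla G_z(w_k),\cdot\rangle$ over $\mathcal U$, and set $w_{k+1}=w_k+\frac2{k+2}(y_k-w_k)$. Call the last iterate $w$.
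2. *Boundary stage.* While $\theta>0$ and $\|w\|<1$:

   (a) Let $S=\{x:1+\sqrt\eta\,w(x)<1/2\}$, and let $D$ be multiplication by the indicator of $S^c$. Take orthonormal $e_1,\dots,e_m$ in the span of $\phi_1,\dots,\phi_{m+2}$ such that every $De_i$ is orthogonal to $1$ and to $w$.

   (b) Choose $v\in\{De_1,\dots,De_m\}$ with $\|v\|^2\ge1/2$ and $\langle v,(K-W)v\rangle\ge\theta$. Change its sign if needed, so that $\langle\nabla F(w),v\rangle\ge0$.

   (c) Replace $w$ by $w+sv$, where $s=\min\{\lambda_{m+2}/(2\Gamma),\ \sqrt{1-\|w\|^2}/\|v\|\}$.
3. *Acceptance.* Make $w$ the incumbent if its value of $F$ is strictly larger than that of the current incumbent.

Return the final incumbent.

The linear subproblem in Step 1 is the single-input version of (1). It has a solution because $\mathcal U$ is weakly compact. For finite support, it has a closed form after sorting (De Bock 2026).

The two bounds on $s$ play the roles of the step limits $B_k$ and $C_k$ of Lam and Ghosh (2013). The first keeps the density non-negative, and the second enforces the $\chi^2$ constraint. The points of $Z$ serve only as centers of the surrogates and need not be feasible.

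## 3 THEORETICAL PROPERTIES

We first prove the global guarantee from (E1)–(E3). We then verify these properties, and finally establish the lower bounds.

### 3.1 Ascendency and Global Guarantee

**Theorem 1** Let $P_0$ be any benchmark, and let $|h|\le1$, $T\ge2$, $\eta>0$ and $\varepsilon>0$. Algorithm 1 is well defined, all its iterates are feasible, and its incumbents are strictly ascending. Its output $w$ satisfies

$$
V^*-\varepsilon\le F(w)\le V^* .
$$

There are at most $(2+26b/\varepsilon)\,100^d$ restarts. Each has $\lceil64b/\varepsilon\rceil$ Frank–Wolfe steps and at most $d$ boundary steps. In particular, for $T\eta\le1$ the total number of steps is $\mathrm{poly}(1/\varepsilon)\exp(O((T\eta)^3/\varepsilon^2))$, with absolute constants.

*Proof.* We show three things:

1. The boundary stage turns a value of $G$ into a value of $F$ that is at least as large.
2. Each $G_z$ is concave, and the Frank–Wolfe stage nearly maximizes it.
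3. The grid is small, and every feasible point is close to a grid point in the seminorm defined by $B$.

*Boundary stage.* Suppose that $\theta>0$, and write $\lambda=\lambda_{m+2}=\theta+5\Gamma/\sqrt m$. Let $w\in\mathcal U$ with $\|w\|<1$. Step 2(a) imposes two linear conditions on a space of dimension $m+2$, so the functions $e_i$ exist.

On $S$ we have $\eta w^2>1/4$, and therefore $P_0(S)\le4\eta$. Use the versions $\phi_k(x)=\lambda_k^{-1}\langle K(x,\cdot),\phi_k\rangle$ of the eigenfunctions. Bessel's inequality and (E1) give, for every $x$,

$$
\sum_{i=1}^me_i(x)^2\le\sum_{k=1}^{m+2}\phi_k(x)^2\le\frac{\Gamma^2}{\eta\lambda^2}.\tag{4}
$$

Integrating over $S$ yields

$$
\sum_{i=1}^m\|e_i-De_i\|^2\le\frac{4\Gamma^2}{\lambda^2}\le\frac{4m}{25}.
$$

Thus at most $8m/25$ indices have $\|De_i\|^2<1/2$.

Next put $J=K-DKD+DWD$. The kernel of $K-DKD$ is $K(x,y)$ when $x\in S$ or $y\in S$, and is zero otherwise. Hence

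$$
\|K-DKD\|_{HS}^2\le2P_0(S)\,\Gamma^2/\eta\le8\Gamma^2 .
$$

Together with (E2), this gives

$$
\sum_{i=1}^m\langle e_i,Je_i\rangle^2\le\|J\|_{HS}^2\le(\sqrt8+1)^2\Gamma^2\le15\Gamma^2 .
$$

Thus at most $15m/25$ indices have $\langle e_i,Je_i\rangle>5\Gamma/\sqrt m$.

Since $8/25+15/25<1$, some index $i$ lies in neither exceptional set. For $v=De_i$ we then have $\|v\|^2\ge1/2$ and

$$
\langle v,(K-W)v\rangle=\langle e_i,Ke_i\rangle-\langle e_i,Je_i\rangle\ge\lambda-5\Gamma/\sqrt m=\theta .
$$

So Step 2(b) can always be carried out.

Now consider any $v$ allowed by that step. It has mean zero and vanishes on $S$. By (4), $\sqrt\eta\,s|v(x)|\le1/2$ everywhere. The new density is therefore non-negative and integrates to one. Since $v\perp w$,

$$
\|w+sv\|^2=\|w\|^2+s^2\|v\|^2\le1,
$$

and the new point is feasible. Taylor's theorem, (E3) and the choice of sign give

$$
F(w+sv)\ge F(w)+\theta s^2\ge F(w)+\theta\big(\|w+sv\|^2-\|w\|^2\big),\tag{5}
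$$

where we used $\|v\|\le1$. In particular, each boundary step is strictly ascending.

A step with $s=\lambda/(2\Gamma)$ increases $\|w\|^2$ by at least $\lambda^2/(8\Gamma^2)\ge25/(8m)$. There are thus fewer than $m$ such steps, and any other step ends on the unit sphere. The stage stops after at most $m\le d$ steps, at a point $w^+$ of norm one. Summing (5), we obtain for its starting point $w$

$$
F(w^+)\ge G(w).\tag{6}
$$

If $\theta=0$ or $\|w\|=1$, then (6) holds with $w^+=w$.

*Concavity.* We have $0\le\theta\le\|K\|$ and $-2\|K\|I\preceq K-\theta I-K_+\preceq0$. Moreover,

$$
\tfrac12\nabla^2G_z=\tfrac12\nabla^2F-\theta I-K_+-W .
$$

By (E2) and (E3), $-2bI\preceq\frac12\nabla^2G_z\preceq0$ on the unit ball of $\mathcal H$. So $G_z$ is concave there.

The Frank–Wolfe iterates lie in $\mathcal U$ by convexity, and the usual analysis applies (Jaggi 2013). Put $\delta_k=\sup_{\mathcal U}G_z-G_z(w_k)$ and $\alpha_k=2/(k+2)$. Concavity gives $\langle\nabla G_z(w_k),y_k-w_k\rangle\ge\delta_k$. As $\mathcal U$ has diameter at most 2,

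$$
\delta_{k+1}\le(1-\alpha_k)\delta_k+8b\alpha_k^2 .\tag{7}
$$

Induction gives $\delta_k\le32b/(k+2)$ for $k\ge1$. The last iterate therefore maximizes $G_z$ to within $\varepsilon/2$.

*The grid.* Let $1\le j\le d$. By (3), the $(j+2)$-th eigenvalue of $K_+$ is at most $5\Gamma/\sqrt j$. By (E2), the $j$-th eigenvalue of $W$ is at most $\Gamma/\sqrt j$. Weyl's inequality now gives

$$
\mu_{2j+1}\le6\Gamma/\sqrt j\le\tfrac14\varepsilon\sqrt{d/j}\qquad(1\le j\le d).\tag{8}
$$

We also have $\mu_1\le b$.

Given $w\in\mathcal U$, round each coordinate $\langle w,\psi_i\rangle$ used by the grid toward zero, to a multiple of $t_i$, and discard the remaining part of $w$. The resulting point $z$ belongs to $Z$, and

$$
\langle w-z,B(w-z)\rangle\le\sum_i\mu_it_i^2+\mu_{2d+1}\le\varepsilon/4+\varepsilon/4=\varepsilon/2.\tag{9}
$$

To count the grid points, use $\sum_{k\in\mathbb Z}e^{-ak^2}\le1+\sqrt{\pi/a}$ for $a>0$. This gives

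$$
|Z|\le\sum_{(k_i)}\exp\Big(2d\Big(1-\sum_ik_i^2t_i^2\Big)\Big)\le e^{2d}\prod_{i=1}^{2d}\Big(1+\sqrt{4\pi\mu_i/\varepsilon}\Big).
$$

The first two factors of the product contribute at most $2+26b/\varepsilon$. By (8), the factors with $i=2j+1$ and $i=2j+2$ together contribute at most $(1+\sqrt\pi)^2\sqrt{d/j}$. Since $d^d/d!\le e^d$,

$$
|Z|\le(2+26b/\varepsilon)\big(e^{5/2}(1+\sqrt\pi)^2\big)^d\le(2+26b/\varepsilon)\,100^d .
$$

*Global optimality.* Fix any $w^*\in\mathcal U$, and choose $z$ for it as in (9). Let $w$ and $w^+$ be the outputs of the two stages in the restart for $z$. Then

$$
F(w^+)\ge G(w)\ge G_z(w)\ge G_z(w^*)-\varepsilon/2\ge G(w^*)-\varepsilon\ge F(w^*)-\varepsilon .
$$

The final incumbent is at least as good as $w^+$, and $w^*$ was arbitrary. Incumbents are strictly ascending by Step 3. The last claim of the theorem follows from (2). □

Since $G\ge F$ on $\mathcal U$, inequality (6) shows that $\sup_{\mathcal U}G=V^*$. The shift is thus an exact reformulation of (1). The theorem also certifies $F(w)+\varepsilon$ as an upper bound on the worst case. Running the algorithm with $\varepsilon=1,\frac12,\frac14,\dots$ and retaining the incumbent gives feasible, ascending solutions whose values converge to $V^*$.

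Suppose $P_0$ has $n$ support points and $T$ is fixed. Each step then takes $\mathrm{poly}(n)$ arithmetic operations. Here and below we use exact real arithmetic, and count square roots and symmetric eigendecompositions at polynomial cost. For $\rho\le1$, any fixed multiple of $\eta^{3/2}$ is therefore an attainable error with $\mathrm{poly}(n,1/\eta)$ operations, uniformly over $|h|\le1$.

### 3.2 Curvature Bounds

**Proposition 1** The operators of Section 2 satisfy (E1)–(E3). Moreover, $M\succeq0$ and $\operatorname{tr}M\le1$.

*Proof.* We use the decomposition of Hoeffding (1948),

$$
h(x_1,\dots,x_T)=\sum_{A\subseteq\{1,\dots,T\}}h_{|A|}(x_A),
$$

in which each $h_j$ is symmetric and integrates to zero in each argument. The summands are orthogonal, so

$$
\sum_{j=0}^T\tbinom Tj\|h_j\|^2\le1,\qquad F(w)=\sum_{j=0}^T\tbinom Tj\eta^{j/2}\langle h_j,w^{\otimes j}\rangle\quad(w\in\mathcal H).\tag{10}
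$$

The kernel of $K$ is $\binom T2\eta h_2$. In particular, $\|K\|\le\eta\binom T2^{1/2}\le\rho$.

*Rows of $K$.* Centering $h$ in its first argument gives

$$
\bar h(x,Y):=h(x,Y)-\int h(x',Y)\,dP_0(x')=\sum_{A\subseteq\{2,\dots,T\}}h_{|A|+1}(x,Y_A).
$$

For each fixed $x$, these summands are orthogonal and $|\bar h|\le2$. Keeping only the terms with $|A|=1$ gives $(T-1)\|h_2(x,\cdot)\|^2\le4$. Therefore

$$
\|K(x,\cdot)\|^2\le T^2(T-1)\eta^2\le\rho^3/\eta,
$$

which proves (E1).

*The operator $M$.* The kernel of $M$ is $T\,E[\bar h(x,Y)\bar h(y,Y')]$. When both factors are expanded, terms with different sets $A$ have product of mean zero. A term with the same set $A$ in both factors contributes only if no coordinate in $A$ is resampled, which has probability $2^{-|A|}$.

Write $h_j[v]=\int h_j(x,\cdot)v(x)\,dP_0(x)$. Since $T\binom{T-1}{j-1}=j\binom Tj$, we obtain

$$
\langle v,Mv\rangle=\sum_{j=1}^Tj\,2^{1-j}\tbinom Tj\|h_j[v]\|^2 .\tag{11}
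$$

Thus $M\succeq0$. Also $\operatorname{tr}M=\sum_jj2^{1-j}\binom Tj\|h_j\|^2\le1$, by (10) and $j2^{1-j}\le1$. Hence $\|W\|_{HS}\le\omega\le\Gamma$, and (E2) follows.

*The Hessian.* For $w\in\mathcal H$ with $\|w\|\le1$, let $R=\frac12\nabla^2F(w)-K$. Differentiating (10), and then applying the Cauchy–Schwarz inequality with the weights in (11), gives

$$
\|Rv\|\le\sum_{j=3}^T\tbinom j2\tbinom Tj\eta^{j/2}\|h_j[v]\|\le\omega\,\langle v,Mv\rangle^{1/2}.
$$

Thus $R^2\preceq\omega^2M$. The square root is operator monotone, so $|R|\preceq W$. Since $-|R|\preceq R\preceq|R|$, we obtain (E3). □

### 3.3 Optimality of the Exponent

We now show that the exponent $\rho^3/\varepsilon^2$ reflects the difficulty of (1) itself. The size of a formula is its number of variables plus its number of clauses.

**Theorem 2** There are absolute rational constants $c_0,\rho_0>0$ with the following property. Take a 3-CNF formula of size $s$, an integer $T\ge2$, and a rational $\eta\in(0,\rho_0/T]$. In time polynomial in $s$, $T$ and the bit length of $\eta$, one can construct a rational threshold $V_0$ and a rational instance of (1) such that

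$$
V^*>V_0+\varepsilon_0\ \text{ if the formula is satisfiable},\qquad V^*<V_0-\varepsilon_0\ \text{ otherwise}.
$$

Here $\varepsilon_0=c_0\rho^{3/2}/\sqrt N$, and $N\le s(\log s)^{O(1)}$ depends only on the formula. The benchmark has $s^{O(1)}$ support points. The cost satisfies $|h|\le1$ and is evaluated in polynomial time from a bivariate table.

*Proof.* We use three known facts.

First, there are constants $\Delta\ge2$ and $\gamma\in(0,1)$ such that the formula can be converted in polynomial time to a graph with $N\le s(\log s)^{O(1)}$ vertices and maximum degree at most $\Delta$. Its independence number $\alpha$ equals $N/3$ if the formula is satisfiable, and is at most $(1-\gamma)N/3$ otherwise. This follows from the nearly linear PCP theorem of Dinur (2007), the bounded-occurrence reduction of Papadimitriou and Yannakakis (1991), and the usual graph with one triangle per clause and edges between contradictory literals.

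Second, if $A$ is the adjacency matrix of the graph, then for every vector $u\ge0$ (Motzkin and Straus 1965),

$$
u^\top(I+A)u\ge\Big(\sum_iu_i\Big)^2\Big/\alpha .\tag{12}
$$

Third, one can construct in polynomial time a list of sign vectors of a given length whose coordinates are unbiased and 4-wise independent under uniform sampling from the list (Alon, Babai, and Itai 1986). Appending the negatives makes the list symmetric.

*A bivariate instance.* Orient the edges of the graph. Let $a_i$ be the signed incidence vector of vertex $i$, extended by $\Delta-\deg(i)$ private coordinates equal to 1. The Gram matrix of these vectors is $\Delta I-A$. Let $\Omega$ be a symmetric list of sign vectors as above, of the same length as the $a_i$. Write $\mathbb E$ for the average over $y\in\Omega$. Set

$$
r=\frac\rho2,\quad p=\frac{(\Delta+1)r}{5\Delta+2},\quad c=\sqrt{\frac p{(\Delta+1)(1-p)}},\quad \kappa=\frac p{2c\Delta\sqrt N},\quad \beta=\frac6{\Delta+1}-2 .
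$$

We take $\rho_0\le1$, so that $\rho/10\le p\le\rho/8\le1/8$.

Let $Q_0$ give mass $p/N$ to each vertex and spread mass $1-p$ uniformly over $\Omega$. For a vertex $i$ and $y\in\Omega$, put $k(i,y)=k(y,i)=\langle a_i,y\rangle/(2\Delta)$. Put $k=0$ on all other pairs. Let $\iota$ equal $1-p$ on the vertices and $-p$ on $\Omega$, and define

$$
h^\circ(x,x')=k(x,x')+\tfrac12\kappa\beta\big(\iota(x)+\iota(x')\big).
$$

We have $|k|\le1/2$, $|\beta|\le2$ and $\kappa=\sqrt{p(1-p)(\Delta+1)}/(2\Delta\sqrt N)\le1/4$. Hence $|h^\circ|\le1$.

Consider a distribution $Q$ with likelihood ratio $u_i\ge0$ at vertex $i$ and $1+f(y)$ at $y\in\Omega$. Put $\bar u=N^{-1}\sum_iu_i$ and $\sigma(y)=N^{-1/2}\sum_iu_i\langle a_i,y\rangle$. Then $\mathbb E\sigma=0$ and $\mathbb E\sigma^2=u^\top(\Delta I-A)u/N$. For $\Phi(Q)=E_{Q\times Q}[h^\circ]$, direct calculation gives

$$
\Phi(Q)/\kappa=2c(1-p)\,\mathbb E[\sigma f]+\beta p(\bar u-1),
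$$

$$
\chi^2(Q,Q_0)=(1-p)\,\mathbb Ef^2+\frac pN\sum_i(u_i-1)^2 .
$$

*Unsatisfiable formulas.* Use $2c\sigma f-f^2\le c^2\sigma^2$, and then (12). For every $Q$,

$$
\begin{aligned}
\frac{\Phi(Q)}\kappa-\chi^2(Q,Q_0)
&\le p+\frac p{\Delta+1}\Big(6\bar u-6-\frac{u^\top(I+A)u}N\Big)\\
&\le p+\frac p{\Delta+1}\Big(6\bar u-6-\frac{3\bar u^2}{1-\gamma}\Big)
\le\frac{p(\Delta-2-3\gamma)}{\Delta+1}.
\end{aligned}
$$

By the definition of $p$, this is equivalent to

$$
\frac{\Phi(Q)}\kappa\le\frac{p(6\Delta-3\gamma)}{\Delta+1}+\chi^2(Q,Q_0)-r .\tag{13}
$$

*Satisfiable formulas.* Let $u$ be three times the indicator of an independent set of size $N/3$. Then $\bar u=1$ and $\mathbb E\sigma^2=3\Delta$. Let $f$ be $c\sigma$ truncated to $[-1,1]$. Symmetry of $\Omega$ gives $\mathbb Ef=0$, so $Q$ is a probability distribution. Moreover,

$$
\chi^2(Q,Q_0)\le\frac{3p\Delta}{\Delta+1}+2p=r .
$$

Pointwise, $c\sigma(c\sigma-f)\le(c\sigma)^4/4$. By 4-wise independence, $\mathbb E\sigma^4\le3(\mathbb E\sigma^2)^2=27\Delta^2$. Therefore

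$$
\frac{\Phi(Q)}\kappa\ge\frac{6p\Delta}{\Delta+1}-27p^2 .\tag{14}
$$

*Passing to $T$ inputs.* For $T=2$, take $P_0=Q_0$, $h=h^\circ$ and $\pi_0=1$, and note that $r=\eta$.

For $T\ge3$, add a point $*$ and put $P_0=(1-q_0)\delta_*+q_0Q_0$, where $q_0=2/T$. If exactly two of its arguments differ from $*$, let $h$ be $h^\circ$ evaluated at those two. Otherwise let $h=0$. For $P=(1-q)\delta_*+qQ$, the objective is $\pi(q)\Phi(Q)$, where $\pi(q)=\binom T2q^2(1-q)^{T-2}$. On $[0,1]$ this factor is largest at $q_0$, and

$$
\pi_0:=\pi(q_0)=2(1-1/T)(1-2/T)^{T-2}\ge e^{-2}.
$$

We also have $\eta=q_0r$ and

$$
\chi^2(P,P_0)=\frac{(q-q_0)^2}{q_0(1-q_0)}+\frac{q^2}{q_0}\chi^2(Q,Q_0).
$$

The distribution used in (14) is therefore feasible with $q=q_0$. Conversely, feasibility of $P$ forces $|q/q_0-1|\le\sqrt r$, and hence

$$
\chi^2(Q,Q_0)\le r(1-\sqrt r)^{-2}=r+O(p^{3/2}),
$$

with an absolute constant.

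Choose $\rho_0$ so small that this $O(p^{3/2})$ term and $27p^2$ are both at most $\gamma p/(\Delta+1)$. For every $T\ge2$, (14) and (13) then give

$$
V^*\ge\pi_0\kappa p\,\frac{6\Delta-\gamma}{\Delta+1}\quad\text{and}\quad V^*\le\pi_0\kappa p\,\frac{6\Delta-2\gamma}{\Delta+1}
$$

in the satisfiable and unsatisfiable cases, respectively. The difference between these bounds is at least $4c_0\rho^{3/2}/\sqrt N=4\varepsilon_0$ for an absolute constant $c_0>0$.

Finally, round the entries of $h^\circ$ toward zero to rationals, with error below $\varepsilon_0/2$. This changes $V^*$ by less than $\varepsilon_0/2$. Let $V_0$ approximate the midpoint of the two bounds to the same accuracy. □

The Satisfiability Hypothesis (SH) of Stearns and Hunt (1990) is equivalent to the following statement: for every $a>0$, 3SAT on formulas of size $s$ has no algorithm running in time $2^{O(s^{1-a})}$ (MIT Hardness Group 2026, Lemma 2.1). The latter paper explains why SH is unaffected by the recent refutations of the Exponential Time Hypothesis.

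**Corollary 1** Fix $a\in(0,1)$. Consider finite rational instances with $\rho\le\rho_0$, in which $h$ may be specified as in Theorem 2, and let $\ell$ be the input length.

1. Unless P = NP, for no fixed $T$ can $V^*$ be computed within $\eta^{3/2+a}$ in time $\mathrm{poly}(\ell,1/\eta)$.
2. Unless P = NP, $V^*$ cannot be computed within $\varepsilon$ in time $\mathrm{poly}(\ell,T,1/\varepsilon)\exp(O(T^{-a}\rho^3/\varepsilon^2))$.
3. Under SH, $V^*$ cannot be computed within $\varepsilon$ in time $\mathrm{poly}(\ell,1/\varepsilon)\exp(O((\rho^3/\varepsilon^2)^{1-a}))$, even when $T$ and $\eta$ are fixed.

*Proof.* An approximation within $\varepsilon_0$ decides the formula in Theorem 2. Fix an integer $k>1/a$. For the first claim, take $\eta=\rho_0/(TN^k)$. Then $\eta^{3/2+a}\le\varepsilon_0$ for large $N$, and $1/\eta$ is polynomial in $N$.

For the other claims, take a rational $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$, so that $\rho^3/\varepsilon^2=O(N)$. With $T=N^k$ and $\eta=\rho_0/T$, the running time in the second claim is polynomial in $s$. With $T$ and $\eta$ fixed, the running time in the third is $2^{s^{1-a+o(1)}}$. □

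The reduction is deterministic, so the corollary also holds for randomized algorithms under the randomized forms of its assumptions.

## 4 SIMULATION SCHEME FOR DISCRETE $P_0$

Exact integration over $n$ support points can require $n^T$ evaluations of $h$. Monte Carlo estimation removes this dependence and leaves the order of the exponent unchanged.

**Theorem 3** Suppose that $P_0$ is a given distribution on $n$ points, that $T\eta\le1$, and that $h$, with $|h|\le1$, is available only through evaluations. Let $\varepsilon,\delta\in(0,1)$. There is a randomized version of Algorithm 1 for which the following holds with probability at least $1-\delta$. All iterates are feasible, the incumbents are strictly ascending, the output has value at least $V^*-\varepsilon$, and the number of evaluations and arithmetic operations is

$$
\mathrm{poly}\big(n,T,1/\varepsilon,\log(1/\delta)\big)\exp\big(O((T\eta)^3/\varepsilon^2)\big).
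$$

*Proof.* It suffices to obtain error $2\varepsilon$. We simulate the symmetrized cost by applying an independent random permutation to the arguments at each evaluation. Put

$$
\hat\Gamma=2\max\{\Gamma,\varepsilon\},\qquad \hat d=\lceil576\,\hat\Gamma^2/\varepsilon^2\rceil,\qquad \tau=\frac{\varepsilon}{2n(\hat d+6)} .
$$

*Estimating the operators.* Each entry of $g$ and $\tilde g$ is the mean of a simulable variable in $[-1,1]$. By Hoeffding's inequality, polynomially many samples give symmetric estimates of both kernels with entrywise error at most $\tau/(4T)$, with probability at least $1-\delta/2$.

The resulting operators $\hat K$ and $\hat M$ annihilate constants. Their kernels are entrywise within $\tau$ of those of $K$ and $M$. Hence

$$
-\tau\Pi\preceq\hat K-K\preceq\tau\Pi,\qquad \hat M+\tau\Pi\succeq M,\qquad \operatorname{tr}(\hat M+\tau\Pi)\le1+n\tau .
$$

Define $\hat W=\omega(\hat M+\tau\Pi)^{1/2}+\tau\Pi$. Operator monotonicity gives $\hat W\succeq W+\tau\Pi$, so $(\hat K,\hat W)$ satisfies (E3). Moreover,

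$$
\|\hat W\|_{HS}\le\Gamma\sqrt{1+n\tau}+\tau\sqrt n\le\hat\Gamma,\qquad \|\hat K(x,\cdot)\|\le\Gamma/\sqrt\eta+\tau\le\hat\Gamma/\sqrt\eta .
$$

Thus (E1) and (E2) hold with $\hat\Gamma$ and $\hat b=\rho+\tau+\hat\Gamma=O(1)$. The proof of Theorem 1 uses only (E1)–(E3), so it applies to the algorithm built from these quantities.

*Estimating values and gradients.* Whenever $F(w)$ or $\nabla F(w)$ is required, estimate it to within $\tau$ in the supremum norm, using fresh samples from the current feasible distribution. There are at most $\mathrm{poly}(1/\varepsilon)\,100^{\hat d}$ such calls, and the logarithm of this number is polynomial in $1/\varepsilon$. By Hoeffding's inequality and a union bound, polynomially many samples per call make all the estimates accurate with probability at least $1-\delta/2$.

Feasibility and the step counts do not depend on the accuracy of these estimates. Their errors affect the objective in three places.

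1. The linear subproblem is solved to within $2\tau$. This adds $2\tau\alpha_k$ to (7), and at most $2\tau$ to the final Frank–Wolfe gap.
2. The sign in Step 2(b) may be wrong. This costs at most $\tau s\|v\|\le\tau$ in (5), and at most $\hat d\tau$ over the boundary stage.
3. In Step 3, we accept a candidate only if its estimate exceeds the incumbent's stored estimate by more than $2\tau$. Every accepted move is then a strict improvement, and no candidate exceeds the final incumbent by more than $4\tau$.

The total error is at most $\varepsilon+(\hat d+6)\tau\le2\varepsilon$. Finally, $\hat d=O(1+\rho^3/\varepsilon^2)$ by (2). □

## 5 DISCUSSION

Theorem 1 holds for every radius, but we prove that its exponent is optimal only for $T\eta\le\rho_0$. For large $T\eta$ we make no such claim. The ascent property concerns the incumbents and the exact boundary steps. The Frank–Wolfe iterates within a restart are feasible, but need not increase $F$.

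The upper bounds count exact arithmetic operations, while the lower bounds concern Turing machines. Theorem 3 shows that inverse-polynomial errors in the kernels, values and gradients are tolerated, but we have not carried out a full rounding-error analysis. The constants are large and have not been optimized, and we report no numerical experiments. The arguments use the Hilbert-space geometry of the $\chi^2$-ball, and we leave the corresponding question for Kullback–Leibler balls open.
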